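# Limits of Non-obvious Manipulability and Strategyproofness in Friends and Enemies Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flammini, Fomenko and Varricchio proved that, in hedonic games with Enemies Aversion (EA) preferences, no welfare-maximizing mechanism is non-obviously manipulable (NOM). They asked which approximation ratios NOM and strategyproof (SP) mechanisms can reach when running time is unrestricted.

We answer the question for NOM exactly: with $n\ge 11$ agents, the best ratio of a deterministic NOM mechanism is $1+\frac{n-1}{n^2-6n+7}$. For deterministic SP mechanisms that are Pareto optimal, we show that the best ratio tends to $2$ as $n$ grows. The lower bound extends to randomized mechanisms that are ex post Pareto optimal and individually rational. Pareto optimality cannot be omitted from this bound: a deterministic SP mechanism that rounds coalition sizes has ratio below $1.91$, improving on the known $1+\sqrt2$.

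Finally, we turn to Friends Appreciation (FA) preferences and show that the polynomial-time $(4+o(1))$-approximation of the same authors cannot be improved to an approximation scheme, unless P = NP.

## 1 Introduction

In a hedonic game, agents are divided into coalitions, and each agent cares only about the members of her own. In friends and enemies games [4], an agent's preferences are determined by her list of friends. Under EA she first avoids enemies and then seeks friends, while under FA the priorities are reversed. As the lists are private, a mechanism seeking high social welfare has to discourage false reports. Strategyproofness requires that a lie never helps. Non-obvious manipulability [15] requires only that a lie improves neither the best nor the worst case over the reports of the others.

Flammini, Fomenko and Varricchio [8] introduced NOM to these games. For FA they gave an optimal NOM mechanism, an NP-hardness proof, and a polynomial-time NOM mechanism with ratio $4+o(1)$. For EA they showed that NOM excludes optimality, and left open how much welfare NOM and SP must give up. The best guarantee available for either notion was the ratio $1+\sqrt2$ of an exponential-time SP mechanism [9].

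**Our Contribution.** The table gives our bounds on the best ratio of a deterministic mechanism for EA, with no limit on running time. PO stands for Pareto optimality and IR for individual rationality.

| Requirement | Lower bound | Upper bound | Statement |
|---|---|---|---|
| NOM ($n\ge11$) | $1+\frac{n-1}{n^2-6n+7}$ | $1+\frac{n-1}{n^2-6n+7}$ | Theorem 1 |
| NOM and IR | $\frac{1+\sqrt2}{2}-o(1)$ | $\frac{1+\sqrt2}{2}$ | Proposition 1 |
| SP and PO | $2-O(n^{-1/4})$ | $2$ | Theorems 2, 3 |
| SP ($n\geq13$) | $4/3$ | $143/75<1.91$ | Proposition 2, Theorem 3 |

Both of our NOM mechanisms are PO. Thus, among PO mechanisms, NOM costs a vanishing fraction of the welfare, whereas SP costs half of it. The last two rows show that, for large $n$, an SP mechanism can guarantee more welfare by sometimes returning a Pareto-dominated outcome. We do not close the gap in the last row.

For FA, we strengthen the NP-hardness result of [8] to hardness of approximation within a constant factor (Theorem 4).

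**Related Work.** Under EA, repeatedly removing a largest clique of mutual friends gives a core stable outcome [4], and this form of stability is compatible with SP [5]. Flammini, Kodric and Varricchio [9] studied the welfare of SP mechanisms. Besides the $1+\sqrt2$ bound, they showed that SP excludes optimality and that EA welfare is NP-hard to approximate within $n^{1-\epsilon}$. The latter result is why we disregard running time for EA. Later work considers NOM for additively separable and fractional games [7] and for group activity selection [10], as well as egalitarian welfare in friends and enemies games [6].

Several of our arguments have precedents. Dessmark et al. [3] showed that the greedy rule is a $2$-approximation for partitioning a graph into cliques with the most internal edges; see [11] for graphs of bounded clique number. We need a finer analysis, since we round clique sizes and an EA optimum may contain enemies. The proof of Theorem 2 forces the greedy outcome on an instance where it performs poorly. It follows the idea of Sönmez [14] that SP, PO and IR together lead to the core. Obtaining NOM by making the same worst case reachable under every report is an idea found in [7, 8, 13].

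## 2 Preliminaries

**Games and Social Welfare.** Let $\mathcal N$ be a set of $n\ge2$ agents. Agent $i$ has a set of friends $F_i\subseteq\mathcal N\setminus\{i\}$, and the remaining agents are her enemies. An outcome $\pi$ is a partition of $\mathcal N$. The utility $u_i(\pi)$ is the sum of the values that $i$ gives to the other members of her coalition.

Under EA, a friend has value $1$ and an enemy has value $-n$. These are the values of [8] multiplied by $n$. We assume EA everywhere except in Section 6. We write $\mathsf{SW}(\pi)=\sum_i u_i(\pi)$, and $\mathsf{opt}$ for its maximum.

An outcome is *IR* if all utilities are non-negative. It is *PO* if no outcome is at least as good for every agent and better for some agent.

**Graph Representation.** An ordered pair $(i,j)$ of distinct agents is a *friendship* if $j\in F_i$, and is *hostile* otherwise. A coalition of size $c$ containing $e$ hostile pairs has welfare
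$$c(c-1)-(n+1)e. \tag{1}$$
A *clique* is a coalition without hostile pairs, and a *clique partition* is an outcome consisting of cliques. An agent placed with an enemy has negative utility, so the IR outcomes are exactly the clique partitions.

**Observation 1.** If there are at most $n$ friendships, every outcome other than a clique partition has welfare at most $0$.

**Mechanisms and Manipulations.** A mechanism $\mathcal M$ maps a profile $\mathbf d$ of declared friend sets to an outcome. It has *ratio* $\rho\ge1$ if $\rho\cdot\mathsf{SW}(\mathcal M(\mathbf d))\ge\mathsf{opt}$ at every profile. It is IR or PO if all its outputs are. These notions refer to the declared preferences.

The mechanism is *SP* if $u_i(\mathcal M(F_i,\mathbf d_{-i}))\ge u_i(\mathcal M(d_i,\mathbf d_{-i}))$ for every agent $i$, true set $F_i$, report $d_i$ and reports $\mathbf d_{-i}$ of the others. It is *NOM* if, for all $i$, $F_i$ and $d_i$:

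- **Condition 1:** $\max_{\mathbf d_{-i}}u_i(\mathcal M(F_i,\mathbf d_{-i}))\ge\max_{\mathbf d_{-i}}u_i(\mathcal M(d_i,\mathbf d_{-i}))$;
- **Condition 2:** $\min_{\mathbf d_{-i}}u_i(\mathcal M(F_i,\mathbf d_{-i}))\ge\min_{\mathbf d_{-i}}u_i(\mathcal M(d_i,\mathbf d_{-i}))$.

Mechanisms are deterministic unless stated otherwise. For randomized mechanisms, SP and the ratio refer to expectations, while IR and PO must hold with probability one.

### 2.1 Preliminary Results on Optimum Outcomes

An optimum may put enemies together, but only in a restricted way.

**Lemma 1.** In an optimum, each agent belongs to at most one hostile pair inside her coalition. If the optimum is not a clique partition, then there is a clique partition $\tau$ containing two cliques of sizes $w>n/2$ and $x\le n-w$ such that
$$\mathsf{opt}=\mathsf{SW}(\tau)+x(2w-n-1).$$

*Proof.* Suppose that an agent belongs to $e$ hostile pairs in her coalition, which has size $c$. By (1), making her a singleton increases the welfare by $(n+1)e-2(c-1)$. This is not positive, so $e\le1$, and $e=1$ implies $c>n/2$.

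Hence at most one coalition $C$ contains hostile pairs, and these pairs are disjoint. Suppose there are $x\ge1$ of them. Form a set $X$ by taking one agent from each pair, and put $w=|C|-x$. Both $X$ and $C\setminus X$ are cliques. By (1), the welfare of $C$ is
$$w(w-1)+x(x-1)+x(2w-n-1).$$
Splitting $C$ into these two cliques gives $\tau$. Optimality gives $2w-n-1\ge0$. ∎

**Example 1.** Suppose that there are $x\le n/2$ disjoint hostile pairs and all other pairs are friendships. Put $w=n-x$. Every clique has at most $w$ members, so by convexity every clique partition has welfare at most $w(w-1)+x(x-1)$. The grand coalition exceeds this value by $x(w-x-1)$.

## 3 A best possible NOM mechanism

An optimal mechanism fails Condition 2 because an agent who declares no friends is guaranteed to be alone [8]. We remove this guarantee at the profiles where doing so is cheapest.

Let $n\ge11$. A profile is an *$(i,j)$-trap* if $d_j=\{i\}$ and $d_h=\mathcal N\setminus\{i,j,h\}$ for every $h\notin\{i,j\}$. The report of $i$ is arbitrary. A trap determines the set $\{i,j\}$: given two candidate sets, the report of an agent outside both shows that they coincide.

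**Mechanism $\mathcal M_1$.** At an $(i,j)$-trap, return $\{\{i,j\},\mathcal N\setminus\{i,j\}\}$. At any other profile, return an optimum.

**Theorem 1.** Let $n\ge11$ and
$$R_n=\frac{(n-2)(n-3)}{n^2-6n+7}=1+\frac{n-1}{n^2-6n+7}.$$
Mechanism $\mathcal M_1$ is NOM and PO, and has ratio $R_n$. No deterministic NOM mechanism has a smaller ratio.

The lower bound rests on the following lemma.

**Lemma 2.** Let $n\ge 11$. If a mechanism has ratio $\rho<R_n$, then an agent who declares no friends is always placed in a singleton.

*Proof.* Suppose that $d_i=\emptyset$ and that the output $\pi$ puts $i$ in a coalition of size $c\ge2$. Making $i$ a singleton increases the welfare by at least $(c-1)(n-1)$. In particular, $\mathsf{opt}\ge\mathsf{SW}(\pi)+n-1$.

After this change, the welfare is at most $(c-1)(c-2)+(n-c)(n-c-1)$. Therefore
$$
\begin{aligned}
\mathsf{SW}(\pi)&\le(n-c)(n-c-1)-(c-1)(n+1-c)\\
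&\le(n-2)(n-3)-(n-1)=n^2-6n+7.
\end{aligned}
$$
It follows that $n-1\le(\rho-1)\mathsf{SW}(\pi)\le(\rho-1)(n^2-6n+7)$, contradicting $\rho<R_n$. ∎

*Proof of Theorem 1.*

*Lower bound.* Consider a mechanism with ratio $\rho<R_n$, and take Example 1 with $x=2$. There, every clique partition loses a factor of at least $1+\frac{2n-10}{n^2-5n+8}$. This exceeds $R_n$, because
$$(2n-10)(n^2-6n+7)-(n-1)(n^2-5n+8)=(n-11)(n-2)(n-3)+4>0.$$
So the output is not a clique partition, and some truthful agent has negative utility. By Lemma 2, declaring no friends guarantees her utility $0$. This violates Condition 2.

*Ratio and Pareto optimality.* Only traps need checking. At an $(i,j)$-trap, two agents have a positive sum of values for each other only if both lie outside $\{i,j\}$, or if they are $i$ and $j$ and $j\in d_i$.

If $j\in d_i$, the output is therefore optimal. Otherwise $\mathsf{opt}\le(n-2)(n-3)$, and the output has welfare $(n-2)(n-3)-(n-1)$. In both cases every agent other than $i$ receives her unique favorite coalition, so the output is PO.

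*Condition 1.* Let $i$ be truthful. Let each of her friends declare exactly the other members of $F_i\cup\{i\}$, and let the remaining agents declare no friends. This profile is not a trap: its nonempty reports all have the same size, whereas a trap has reports of sizes $1$ and $n-3$. The unique optimum contains $F_i\cup\{i\}$, which is the favorite coalition of $i$.

*Condition 2.* Suppose first that $i$ has an enemy $j$. When truthful, she is placed with at most one enemy. This follows by inspection at traps and from Lemma 1 elsewhere. So her utility is at least $-n$. Whatever she reports, the others can complete the profile to an $(i,j)$-trap, where her utility is exactly $-n$.

Suppose now that $i$ has no enemies, so her utility is always non-negative. Whatever she reports, if all the others declare no friends, the profile is not a trap and the unique optimum consists of singletons. Her worst case is thus $0$ under every report. ∎

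Mechanism $\mathcal M_1$ is not IR. If IR is required, it accounts for the entire loss.

**Proposition 1.** Returning a clique partition of maximum welfare is NOM, IR and PO, and has ratio $\frac{1+\sqrt2}{2}$. Every IR mechanism has ratio at least $\frac{1+\sqrt2}{2}-o(1)$.

*Proof.* Condition 1 follows from the profile used above. A truthful agent gets at least $0$, and any report gives $0$ when the others declare no friends, so Condition 2 holds. A Pareto improvement would be a clique partition of higher welfare, so the mechanism is PO.

For the ratio, we may assume that the optimum is not a clique partition. Take $\tau,w,x$ from Lemma 1, and put $y=w-1\ge x$ and $\alpha=\frac{\sqrt2-1}{2}$. Then
$$\mathsf{opt}-\mathsf{SW}(\tau)\le x(y-x)\le\alpha(x^2+y^2)\le\alpha\,\mathsf{SW}(\tau).$$
The middle inequality holds because the difference of its two sides is $\alpha(y-\frac{x}{2\alpha})^2$. Example 1 with $x/w\to\sqrt2-1$ gives the lower bound. ∎

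## 4 Lower bounds for strategyproof mechanisms

We next show that no guarantee close to that of Theorem 1 is possible under SP.

**Theorem 2.** Let $k\ge2$ and $n\ge2k^2(k+1)^2$. Every deterministic SP and PO mechanism has ratio at least $2-\frac{8}{k+3}$. The same holds for every randomized mechanism that is SP, PO and IR. In particular, all these mechanisms have ratio at least $2-O(n^{-1/4})$.

**Construction.** Arrange $rk$ agents in $r=(k+1)^2$ columns and $k$ rows, numbered $1,\dots,k$. Split row $t$ into *blocks* of size $t+1$ or $t+2$, which is possible since $r\ge t(t+1)$. Each of these agents makes one of two reports:

- a *committed* agent lists the other members of her block;
- a *flexible* agent lists the other members of her block and of her column.

All agents outside the grid declare no friends. We call the resulting profiles *grid profiles*. In each of them, every block is a clique, and every clique with at least two members lies within a block or within a column.

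A grid profile has at most $rk\cdot2k\le n$ friendships and a positive optimum. By Observation 1, a deterministic mechanism with finite ratio returns a clique partition on it. The next lemma therefore covers both cases of the theorem.

**Lemma 3.** Suppose that a possibly randomized mechanism is SP and PO, and returns clique partitions on all grid profiles. Then, on every grid profile, each block is a coalition of the output with probability one.

*Proof.* We use downward induction on the row $t$. Assume the claim for all rows above $t$ and all grid profiles. Fix a block $B$ in row $t$, and use a second induction on the number of flexible members of $B$.

If there are none, no clique contains both a member and a non-member of $B$. If the output split $B$, merging its parts would be a Pareto improvement. So $B$ is formed.

Otherwise, let $i\in B$ be flexible, and regard this report as her true preference. If she reports as committed, the second induction gives her the coalition $B$, with utility $|B|-1$. By SP, her expected utility when truthful is at least $|B|-1$.

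When she is truthful, the agents in rows above $t$ are in their own blocks. Her coalition is thus either a subset of $B$, or a subset of her column with at most $t<|B|$ members. So her utility is at most $|B|-1$, with equality only when $B$ is formed. Hence $B$ is formed with probability one. ∎

*Proof of Theorem 2.* Let all grid agents be flexible. By Lemma 3, the welfare of the output is at most
$$r\sum_{t=1}^k(t+1)=\frac{rk(k+3)}2.$$
The partition into columns has welfare $rk(k-1)$. The ratio is therefore at least $\frac{2(k-1)}{k+3}$. ∎

Without PO, five agents with friends suffice to quantify the incompatibility of SP and optimality shown in [9].

**Proposition 2.** For $n\ge13$, every deterministic SP mechanism has ratio at least $4/3$.

*Proof.* Let $F_u=\{v,a,b\}$, $F_v=\{u,a,b\}$, $F_a=F_b=\{u,v\}$ and $F_p=\{a,b\}$. The other agents have no friends. Suppose the ratio is below $4/3$.

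By Observation 1, the output is a clique partition. A clique of size three gives welfare $6$, and clique partitions without one give at most $4$. By symmetry, we may thus assume that $\{u,v,a\}$ is formed.

Now add $p$ to $F_a$. There are $13$ friendships, so the output is again a clique partition. Agent $a$ can obtain utility $2$ with her previous report, so by SP the coalition $\{u,v,a\}$ is still formed. The welfare is $6$, while $\{u,v,b\}$ and $\{a,p\}$ together give $8$. This is a contradiction. ∎

## 5 Strategyproof approximation mechanisms

A single family of mechanisms both matches Theorem 2 and shows that its PO hypothesis is needed. Fix an infinite sequence of integers $1=k_0<k_1<k_2<\cdots$ with $k_1=2$. A size $k\in\{2,\dots,n\}$ is *allowed* if it occurs in the sequence or exceeds $n/2$. Fix also a linear order on all families of subsets of $\mathcal N$, independent of the reports.

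**Mechanism $\mathcal M_2$.** Process the allowed sizes in decreasing order. In *phase $k$*, choose as many disjoint cliques of size exactly $k$ as possible among the unassigned agents, breaking ties by the fixed order. Make these cliques coalitions. Agents unassigned at the end become singletons.

**Theorem 3.** Mechanism $\mathcal M_2$ is SP and IR for every sequence. Moreover:

1. with $k_j=j+1$, it is PO and has ratio $2$;
2. with $k_{j+1}=\lceil 6k_j/5\rceil$, it has ratio $143/75$.

We begin with the welfare analysis for an arbitrary sequence.

**Lemma 4.** Let $\rho\ge15/8$. Suppose that every three consecutive terms $a<k<b$ of the sequence satisfy
$$k(a+k-3)+(b-k)(b-a)\le\rho\,k(k-1). \tag{2}$$
Then $\mathcal M_2$ has ratio $\rho$.

*Proof.* *Small cliques.* Let $U$ be the set of agents still unassigned after all sizes above $n/2$ have been processed. We claim that every clique partition $\sigma$ of $U$ has welfare at most $\rho$ times the welfare produced by the remaining phases.

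For $k_j\le t<k_{j+1}$, put $\psi(t)=k_j+k_{j+1}-3$. This is the average of the increasing function $2(t-1)$ over the integers in that interval. Hence
$$\Psi(s):=\sum_{t=1}^s\psi(t)\ge s(s-1).$$
Also, $\psi$ is non-decreasing and $\psi(1)=0$.

Give each clique of $\sigma$ the potential $\Psi(s)$, where $s$ is its current number of unassigned members. The total potential starts at no less than $\mathsf{SW}(\sigma)$. It ends at $0$, because no clique of size two survives phase $2$.

Consider a phase $k\le n/2$, and let $a$ and $b$ be the terms before and after $k$. Suppose it forms $p$ cliques. When it starts, no clique of size $b$ is unassigned, since either $b>n$ or phase $b$ has been completed. Moreover, by the maximality of $p$, at most $p$ cliques of $\sigma$ have $k$ or more unassigned members.

Assign the $pk$ chosen agents one at a time. Taking an agent from a clique of $\sigma$ with $s$ unassigned members lowers the potential by $\psi(s)$. For $s<k$, this is at most $a+k-3$. For $k\le s<b$, it equals $(a+k-3)+(b-a)$, and this case occurs at most $p(b-k)$ times. So the potential drops by at most
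$$pk(a+k-3)+p(b-k)(b-a).$$
The phase produces welfare $pk(k-1)$. Applying (2) and summing over the phases proves the claim.

If no clique has more than $n/2$ members, then $U=\mathcal N$ and the optimum is a clique partition by Lemma 1. The claim then proves the lemma.

*A large clique.* Suppose instead that the largest clique size is $q>n/2$. The mechanism first forms a single clique $Q$ of size $q$, and $U=\mathcal N\setminus Q$.

Take $\tau$ from Lemma 1, or the optimum itself if it is a clique partition. In the first case, $w\le q$ and
$$\mathsf{opt}-\mathsf{SW}(\tau)\le(n-w)(2w-n-1)\le\frac{(w-1)^2}{4}\le\frac{(q-1)^2}4.$$
The final bound is trivial in the second case.

Let $\sigma$ be the restriction of $\tau$ to $U$. Suppose the $h$-th clique of $\tau$ has $c_h\le q$ members, of which $y_h$ lie in $Q$ and $z_h$ lie in $U$. Then
$$\mathsf{SW}(\tau)-\mathsf{SW}(\sigma)=\sum_h\big(y_h(c_h-1)+y_hz_h\big)\le q(q-1)+\frac{qn}4,$$
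since $\sum_h y_h=q$ and $y_hz_h\le c_h^2/4\le qc_h/4$. Using $n\le2q-1$ and $q\ge2$, we get
$$\mathsf{opt}-\mathsf{SW}(\sigma)\le\frac74\,q(q-1)+\frac14\le\frac{15}8\,q(q-1).$$
The clique $Q$ has welfare $q(q-1)$, so applying the claim to $\sigma$ completes the proof. ∎

*Proof of Theorem 3.* The output is a clique partition, so the mechanism is IR.

*Strategyproofness.* Suppose that $i$ gets a coalition of size $s$ when truthful, and a strictly better coalition $C$ by lying. Then $C$ contains none of her enemies and $|C|>s$. In particular, $C$ is also a clique under her true report.

Consider the first phase $k$ in which the two runs choose different families. We have $k\ge|C|>s$, and both runs begin this phase with the same unassigned agents.

The family chosen in the truthful run avoids $i$, so it is available in the other run. Each member of the family chosen in the other run either avoids $i$ or equals $C$, so that family is available in the truthful run. Both runs rank families by the same linear order, first by cardinality and then by the fixed order. They therefore choose the same family, a contradiction.

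*Part 1.* With $a=k-1$ and $b=k+1$, the left side of (2) is $2(k-1)^2$. Lemma 4 gives ratio $2$.

For PO, let $\pi'$ be at least as good for every agent as the output $\pi$. Then $\pi'$ is a clique partition. We show by downward induction on $k\ge2$ that the same agents lie in coalitions of size $k$ in both outcomes.

An agent whose coalition in $\pi$ has size $k$ has a coalition of size at least $k$ in $\pi'$. By induction, its size is exactly $k$. Also by induction, all coalitions of size $k$ in $\pi'$ were available in phase $k$. By maximality they cannot cover any further agents. Thus all utilities in $\pi$ and $\pi'$ agree.

*Part 2.* Here $a\le5k/6$ and $b\le(6k+4)/5\le2k$. For $a\le k\le b\le2k$, the left side of (2) is non-decreasing in both $a$ and $b$. It is therefore at most
$$k\Big(\frac{11k}6-3\Big)+\frac{(k+4)(11k+24)}{150}=\frac{(k-1)(286k-96)}{150}<\frac{143}{75}\,k(k-1).$$
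Lemma 4 applies, since $143/75>15/8$. ∎

## 6 Friends Appreciation preferences

Under FA, a friend has value $1$ and an enemy has value $-1/n$. A coalition of size $c$ containing $g$ friendships then has welfare $(1+\frac1n)g-\frac{c(c-1)}n$. The following bound holds regardless of incentives, and so applies to every polynomial-time NOM mechanism.

**Theorem 4.** There is a constant $\epsilon>0$ such that approximating the optimum under FA within a factor $1+\epsilon$ is NP-hard.

We reduce from 3-Terminal Cut, which asks for the fewest edges whose removal separates three given vertices pairwise. The reduction of Dahlhaus et al. [2] from Max-Cut, combined with the gap hardness of Max-Cut [1, 12], gives the following fact.

> For some $\delta>0$, given a simple graph $H$ with $m$ edges and no isolated vertices, three terminals and an integer $b$, it is NP-hard to distinguish a minimum cut of size at most $b$ from one of size at least $b+\delta m$.

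We may assume $b\ge0$ and $b+\delta m\le m$.

**Reduction.** Let $H$ have $\nu\le2m$ vertices, and put $\lambda=\lceil\max\{24,8/\delta\}\rceil$. The agents are the vertices of $H$ together with $\lambda m$ *leaves* for each terminal. Thus $n=3\lambda m+\nu$.

Each edge of $H$ becomes one friendship, directed away from a terminal if it is incident to one. We also add *auxiliary* friendships: each leaf lists her own terminal, and each non-terminal vertex of $H$ lists all three terminals.

*Proof of Theorem 4.* Put
$$h(c)=\Big(1+\frac1n\Big)(c-1)-\frac{c(c-1)}n=\frac{(c-1)(n+1-c)}n.$$
This function is concave, increasing up to $c=n/2+1$, and at most $n/4$. Define
$$T=3h(n/3)+\Big(1+\frac1n\Big)(m-b-\delta m).$$
Since $3h(n/3)=\frac{2n}3-1-\frac3n$, we have $\frac{2n}3-2\le T\le(3\lambda+4)m$.

*Small cut.* Split the vertices of $H$ into three parts, one per terminal, cutting at most $b$ edges. Put each leaf with her terminal. The resulting coalitions have sizes $c_1,c_2,c_3$ within $\nu$ of their mean $n/3$, and coalition $t$ contains exactly $c_t-1$ auxiliary friendships. Moreover,
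$$\sum_t h(c_t)=3h(n/3)-\frac1n\sum_t(c_t-n/3)^2\ge3h(n/3)-\frac{4m}\lambda.$$
Hence $\mathsf{opt}\ge T+\delta m-4m/\lambda\ge T+\delta m/2$.

*Large cut.* Consider any outcome. A coalition of size $c$ contains no auxiliary friendships if it has no terminal. It contains at most $c-1$ if it has one terminal, and at most $c-1+2\nu$ if it has several.

If the terminals are in different coalitions, at least $b+\delta m$ edges of $H$ are cut. By concavity and monotonicity of $h$, the welfare is at most $T$.

Otherwise, at most two coalitions contain terminals, and only one contains several. The welfare is then at most
$$2\cdot\frac n4+2(m+2\nu)\le\frac n2+10m\le\frac{2n}3-2\le T,$$
where we used $n\ge72m$.

The optima in the two cases differ by a factor of at least $1+\frac{\delta}{6\lambda+8}$. Any positive $\epsilon<\frac{\delta}{6\lambda+8}$ proves the theorem. ∎

## 7 Conclusions

Under EA, the incompatibility of NOM and optimality found in [8] costs only a factor $1+\frac1n+O(n^{-2})$, and we determined the exact factor for deterministic mechanisms with $n\ge11$. For deterministic Pareto optimal mechanisms, replacing NOM by SP raises the factor to $2$ in the limit. Under FA, polynomial-time mechanisms must lose a constant factor unless P = NP, whatever their incentive properties.

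Two gaps remain. The best ratio of an unrestricted deterministic SP mechanism for EA lies between $4/3$ and $143/75$ for $n\ge13$. For FA, our hardness constant is very close to $1$, and we do not determine the polynomial-time approximation threshold.
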